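# A Simpler Proof of the Existence of Optimal Energy Management Policies for Energy Harvesting Sensor Nodes

Claude

*Autonomous unpublished manuscript*

### Abstract

We revisit the energy harvesting sensor node of Sharma, Mukherji, Joseph and Gupta. They showed that a stationary policy minimizing the mean delay exists when the data and the energy arrive as independent iid sequences, the data rate is below capacity, the data have finite variance and the energy buffer is finite but large. We give a short, self-contained proof. A two-case bound on a single supremum replaces their analysis of return times, and it removes their assumption that a slot can be without data. We also give proofs of a few lines for their throughput optimal policy (infinite energy buffer, stationary ergodic inputs) and for the delay optimality of the greedy policy (linear rate function).

## I. INTRODUCTION

A sensor node that harvests energy from its environment must decide, in each slot, how much of its stored energy to spend on transmission. If it spends too little, the data wait. If it spends too much, it may have nothing left for later data. Sharma, Mukherji, Joseph and Gupta [1] modelled such a node as a data queue coupled to an energy buffer. They obtained a throughput optimal policy (their Theorem 1), the existence of delay optimal stationary policies (Theorem 3), and the optimality of a greedy policy for linear rates (Theorem 4). We take the existence theorem, which accounts for most of the mathematics in [1], as the main theorem, and we prove the other two as well.

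We first review the earlier work. The only proof of the existence theorem known to us is the original one; the sequel [2] restates the result without proof. That proof verifies the conditions of Schäl [6], whose vanishing discount theory extends that of Sennott [5] and is developed further in [7]. The difficulty is to bound the relative discounted cost uniformly in the discount factor. In [1] the bound comes from the second moment of the time needed to reach an empty queue and a full energy buffer. This requires a theorem on moments of hitting times, a coin tossing argument, a theorem on stopped random walks, and the extra assumption that a slot carries no data with positive probability. Results on value iteration and on GI/GI/1 moments are also quoted. In other models such bounds have been obtained from hitting times (see the examples in [10]) or from weighted norm hypotheses on the transition law [9].

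In this paper we bound the relative cost $h$ directly. Let $A$ be the least constant such that $h\le A+Kq^2$, where $q$ is the queue length and $K$ is suitably chosen. The optimality equation, applied over a fixed number of slots, shows that long queues do not determine $A$. Applied again, it shows that $h\le C+(1-p)A$ on short queues, with $p>0$. Hence $A\le C/p$. The rest needs only the contraction principle and Fatou's lemma. The proof has no stopping times and quotes nothing from queueing, Markov chain or Markov decision theory.

Several ideas are borrowed. Hairer and Mattingly [8] replaced return times by a two-case supremum estimate in their proof of Harris' theorem. They assume a geometric drift and use a weighted norm, whereas we have only a second moment and use an additive bound. A drift over blocks of slots and a run of favourable slots both appear in the appendix of [1]. The contraction argument is standard, and the passage to the limit is Schäl's, written out for this model. The stability proof is a compact form of Loynes' construction [3] and the classical coupling argument (see [4]).

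Section II gives the model. Section III treats stability. Section IV proves the existence theorem and the optimality of the greedy policy. Section V adds two results that the main proof does not need, on concave rates and on small buffers. Section VI concludes. The appendix proves the bound on the relative cost.

## II. MODEL AND NOTATION

In slot $k$ the node generates $X_k\ge0$ bits and harvests energy $Y_k\ge 0$. It holds $q_k$ bits and energy $E_k$. It spends $T_k\in[0,E_k]$, which lets it send $g(T_k)$ bits. With an energy buffer of size $\bar e\in(0,\infty]$,

$$q_{k+1}=(q_k-g(T_k))^++X_k,\tag{1}$$

$$E_{k+1}=\min(\bar e,\;E_k-T_k+Y_k).\tag{2}$$

The function $g$ is continuous and nondecreasing, with $g(0)=0$. Concavity is assumed only where stated. We write $X,Y$ for generic inputs, put $\mu=\mathbb E[X]$, and take $\mathbb E[Y]<\infty$.

A policy chooses $T_k$ as a measurable function of the initial state, the inputs before slot $k$ and possibly an independent random seed. It is *stationary* if $T_k=f(z_k)$ for a Borel function $f$ of the state $z_k=(q_k,E_k)$. By (2), a sequence of expenditures that is feasible from one initial energy is feasible from any larger one.

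## III. STABILITY

In this section $\bar e=\infty$, and each of $\{X_k\}$, $\{Y_k\}$ is stationary and ergodic. We first see that, for concave $g$, no policy supports a data rate above $g(\mathbb E[Y])$.

**Lemma 1** If $g$ is concave, then under any policy $\liminf_n q_n/n\ge\mu-g(\mathbb E[Y])$ a.s.

**Proof:** By (1), (2) and Jensen's inequality,

$$\frac{q_n}{n}\ge\frac1n\sum_{k<n}X_k-g\Big(\frac{E_0}{n}+\frac1n\sum_{k<n}Y_k\Big).$$

Apply the ergodic theorem. ∎

If $\mu<g(\mathbb E[Y])$, continuity gives $c=\mathbb E[Y]-\epsilon$ with $\epsilon>0$ and $s:=g(c)>\mu$. For any such $c$, the throughput optimal policy of [1] is

$$T_k=\min(E_k,c).\tag{3}$$

**Theorem 1** (Theorem 1 of [1]) Under (3) the queue has a unique stationary distribution, the stationary queue is ergodic, and $q_k$ converges to that distribution in total variation from any initial distribution.

**Proof:** Since $E_k\ge\sum_{j<k}(Y_j-c)\to\infty$ a.s., we have $T_k=c$ from some finite random time $k_0$ on.

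Extend $\{X_k\}$ stationarily to all integers $k$, and define $S_0=0$, $S_{k+1}-S_k=X_k-s$. By the ergodic theorem $S_k\to\mp\infty$ as $k\to\pm\infty$. So $q_k^*=s+\sup_{j<k}(S_k-S_j)$ is finite. It is stationary and ergodic, being a fixed function of $(X_{k-1},X_{k-2},\dots)$. For $k\ge k_0$, both $q_k-S_k$ and $q_k^*-S_k$ satisfy

$$u_{k+1}=\max(u_k,\;s-S_k).$$

Eventually $s-S_k$ exceeds both values at time $k_0$, and from then on $q_k=q_k^*$. The total variation distance between the laws of $(q_k)_{k\ge n}$ and $(q_k^*)_{k\ge n}$ is at most $P[q_k\ne q^*_k\text{ for some }k\ge n]$, which tends to $0$. In particular, any stationary $\{q_k\}$ has the law of $\{q_k^*\}$. ∎

## IV. OPTIMAL POLICIES

Now let $\bar e<\infty$, and let $\{X_k\}$ and $\{Y_k\}$ be iid and independent of each other, as in the proof in [1]. For $0<\alpha<1$, the $\alpha$-discount cost and the average cost of a policy are

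$$\mathbb E\Big[\sum_{k\ge0}\alpha^kq_k\Big]\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\,\mathbb E\Big[\sum_{k<n}q_k\Big].$$

By Little's law the second measures the mean delay. Let $v_\alpha(z)$ be the optimal $\alpha$-discount cost from $z=(q,e)$.

The finite buffer is assumed to be large in [1, Section III], and Section V below shows that some such assumption is necessary. We need only the following.

**(L)** For some $M\ge1$, some policy started with $E_0=0$ has $\mathbb E\big[\sum_{k<M}g(T_k)\big]>M\mu$.

If $\mu<g(\mathbb E[Y])$, then (L) holds for all large $\bar e$. Indeed, with an infinite buffer, (3) eventually spends $c$ in every slot. So $\mathbb E[g(T_k)]\to s>\mu$, and (L) holds for some $M$. These $M$ expenditures remain feasible when $\bar e\ge Mc$, because a buffer that overflows holds enough for all of them.

**Theorem 2** (Theorem 3 of [1])

(a) For each $0<\alpha<1$ there is an $\alpha$-discount optimal stationary policy $f_\alpha$.

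(b) Suppose also that $\mu<g(\mathbb E[Y])$, that $\mathbb E[X^2]<\infty$ and that (L) holds. Then there is an average cost optimal stationary policy $f$. The optimal cost $v$ is finite and the same for all initial states, and

$$\lim_{\alpha\to1}(1-\alpha)\inf_z v_\alpha(z)=v.$$

Moreover, $f$ is a limit of the discount optimal policies. Given any $\alpha_n\to1$, it can be chosen so that for each $z$ there are $n_j\to\infty$ and states $w_j\to z$ with $f_{\alpha_{n_j}}(w_j)\to f(z)$.

This mode of convergence is that of [6], from which [1] takes the assertion. For concave $g$ we obtain $w_j=z$ in Section V.

**Proof:** (a) If $\mu=\infty$, all costs are infinite and every policy is optimal. Let $\mu<\infty$, and denote the next state under action $t$ by

$$F(z,t)=\big((q-g(t))^++X,\ \min(\bar e,e-t+Y)\big).$$

Let $\mathcal U$ consist of the continuous functions $u(q,e)$ that are nondecreasing in $q$, nonincreasing in $e$, and differ from $q/(1-\alpha)$ by a bounded function. This set is complete in the supremum distance. Put

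$$(\mathcal Bu)(z)=q+\alpha\min_{0\le t\le e}\mathbb E[u(F(z,t))].$$

For $u\in\mathcal U$, the function $\mathbb E[u(F(z,t))]-q/(1-\alpha)$ is bounded and jointly continuous in $(z,t)$. Lowering $q$ or raising $e$ keeps each action feasible and does not increase $u(F(z,t))$. Thus $\mathcal B$ maps $\mathcal U$ into itself. It contracts distances by the factor $\alpha$, so it has a fixed point $u$.

The least minimizing action $f_\alpha(z)$ is lower semicontinuous, hence Borel, because limits of minimizers are minimizers. Iterating $u=\mathcal Bu$ gives

$$u(z)\le\mathbb E\Big[\sum_{k<n}\alpha^kq_k+\alpha^nu(z_n)\Big]$$

for every policy, with equality for $f_\alpha$. The last term tends to $0$, since $\mathbb E[q_n]\le q+n\mu$. Hence $u=v_\alpha$ and $f_\alpha$ is optimal.

(b) By monotonicity $v_\alpha$ is least at $(0,\bar e)$. Put $h_\alpha=v_\alpha-v_\alpha(0,\bar e)\ge0$ and $\rho_\alpha=(1-\alpha)v_\alpha(0,\bar e)\ge 0$. Then

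$$\rho_\alpha+h_\alpha(z)=q+\alpha\min_{0\le t\le e}\mathbb E[h_\alpha(F(z,t))],\tag{4}$$

and $f_\alpha(z)$ attains the minimum. At $(0,\bar e)$ the action $t=0$ attains it, so

$$\rho_\alpha=\alpha\,\mathbb E[h_\alpha(X,\bar e)].\tag{5}$$

Lemma 2 in the Appendix deduces from (4) and (5) that

$$h_\alpha(q,e)\le D+Kq^2,\tag{6}$$

with $D$ and $K$ independent of $\alpha$. By (5) and (6), $v:=\liminf_{\alpha\to1}\rho_\alpha$ is finite. Take $\alpha_n\to1$ with $\rho_{\alpha_n}\to v$.

Let $\Gamma$ be the closed set of all limits $(z,r,t)$ of sequences

$$\big(w_j,\ h_{\alpha_{n_j}}(w_j),\ f_{\alpha_{n_j}}(w_j)\big),\qquad n_j\to\infty.$$

By (6), $\Gamma$ has a point above every $z$, and each such point has $t\le e$. Let $h(z)$ be the least $r$ occurring above $z$, and let $f(z)$ be the least $t$ with $(z,h(z),t)\in\Gamma$. Both functions are Borel. Indeed, $h^a(z)=\inf\{r:(z,r,t)\in\Gamma,\ t\le a\}$ is lower semicontinuous by compactness, $h=h^{\bar e}$, and $\{f\le a\}=\{h^a=h\}$.

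By the definition of $h$, we have $\liminf_j h_{\alpha_{n_j}}(w_j)\ge h(w)$ whenever $w_j\to w$ and $n_j\to\infty$. Also $F$ is continuous for each value of $(X,Y)$. Passing to the limit in (4) with Fatou's lemma therefore gives

$$v+h(z)\ge q+\mathbb E[h(F(z,t))]\qquad\text{whenever }(z,h(z),t)\in\Gamma.\tag{7}$$

Iterating (7) under $f$ gives $\mathbb E[\sum_{k<n}q_k]\le nv+h(z)$. So $f$ has average cost at most $v$ from every state.

Conversely, for any policy and any initial state,

$$\rho_\alpha\le(1-\alpha)\sum_{k\ge0}\alpha^k\,\mathbb E[q_k]=\sum_{n\ge1}(1-\alpha)^2n\alpha^{n-1}\cdot\frac1n\sum_{k<n}\mathbb E[q_k].$$

The weights $(1-\alpha)^2n\alpha^{n-1}$ sum to $1$, and each tends to $0$ as $\alpha\to1$. Hence every average cost is at least $\limsup_{\alpha\to1}\rho_\alpha\ge v$. It follows that $f$ is optimal with cost $v$, and that $\rho_\alpha\to v$. In particular, any sequence $\alpha_n\to1$ could have been used. ∎

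For linear $g$ an optimal policy is explicit. The next result holds for arbitrary input sequences and any $\bar e\le\infty$.

**Theorem 3** (Theorem 4 of [1]) If $g(t)=\gamma t$ with $\gamma>0$, the greedy policy $T_k=\min(E_k,q_k/\gamma)$ minimizes every $q_k$ on every sample path. Hence it is $\alpha$-discount optimal and average cost optimal.

**Proof:** Let $d_k=q_k-\gamma E_k$. By (1) and (2), any policy satisfies

$$q_{k+1}\ge d_k^++X_k,\qquad d_{k+1}\ge\max(q_{k+1}-\gamma\bar e,\ d_k+X_k-\gamma Y_k),$$

and the greedy policy gives equality in both. The right sides are nondecreasing in $d_k$ and $q_{k+1}$. By induction the greedy policy minimizes both $q_k$ and $d_k$. ∎

## V. GENERALIZATIONS

We add two complements to Theorem 2. The first sharpens the convergence of the policies.

**Proposition 1** In Theorem 2(b), let $g$ be concave. Then every sequence $\alpha_n\to1$ has a subsequence along which the policy $\liminf_n f_{\alpha_n}$ is average cost optimal. In particular, if $f_{\alpha_n}$ converges pointwise, its limit is average cost optimal.

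**Proof:** The first coordinate of $F$ is convex in $(z,t)$ and the second is concave. So $\mathcal B$ preserves convexity on $\mathcal U$, and $h_\alpha$ is convex. By monotonicity, $h_\alpha(q^+,\min(e,\bar e))$ is convex on the open half plane $e>0$. A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence [11, Theorem 10.9]. By (6) we may pass to such a subsequence and form $\Gamma$ from it.

For $e>0$ we then have $h_{\alpha_n}(z)\to h(z)$, so $(z,h(z),\liminf_n f_{\alpha_n}(z))\in\Gamma$. The same holds for $e=0$, where $0$ is the only action. Thus (7) holds for this policy, and it is optimal. ∎

Arbitrarily chosen discount optimal policies need not converge without passing to subsequences. For example, if $Y\ge\bar e$ a.s., every action is optimal at $q=0$.

Next we consider small buffers. Take $g(t)=t$, $X\equiv1$, $Y\equiv2$ and $\bar e=1$. Then $\mu<g(\mathbb E[Y])$, yet the optimal average cost from $(q,1)$ equals $q$ for each $q\ge1$. So (L) cannot simply be dropped. Such a failure requires constant $X$. Otherwise the conclusions of Theorem 2(b) hold for every finite buffer, provided $v=\infty$ is allowed.

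**Proposition 2** Assume the hypotheses of Theorem 2(b), except that (L) fails. If $X$ is not a.s. constant, then every policy has infinite average cost from every state, and $(1-\alpha)\inf_z v_\alpha(z)\to\infty$ as $\alpha\to1$.

**Proof:** Fix a policy and an initial state, and condition on $\{X_k\}$ and the random seed. The policy becomes a rule that depends only on past harvests and is feasible from a full buffer. A node with $E_0=0$ can idle until the time $\tau$ at which its buffer is full, and then follow this rule. Here $\mathbb E[\tau]<\infty$, since $\mathbb E[Y]>0$. Over $n$ slots the wait loses at most $b=g(\bar e)\mathbb E[\tau]$ in expected service.

Since (L) fails, the conditional mean of $\sum_{k<n}g(T_k)$ is therefore at most $n\mu+b$. By (1),

$$\mathbb E[q_n]\ge\mathbb E\Big[\Big(\sum_{k<n}(X_k-\mu)-b\Big)^+\Big].$$

The right side depends on neither the policy nor the state, and it tends to infinity by the central limit theorem. Both claims follow. ∎

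## VI. CONCLUSIONS

For independent iid inputs, a data rate below $g(\mathbb E[Y])$, finite data variance and a large finite energy buffer, the existence of a delay optimal stationary policy rests on the quadratic bound (6). This bound follows from two applications of the optimality equation over fixed horizons, and it does not require $P[X=0]>0$. The throughput theorem and the greedy theorem each reduce to a recursion on sample paths.

## VII. APPENDIX

**Lemma 2** Under the hypotheses of Theorem 2(b), there are constants $D$ and $K$ such that $h_\alpha(q,e)\le D+Kq^2$ for all $\alpha$, $q$ and $e$.

**Proof:** Since $h_\alpha,\rho_\alpha\ge0$ and $\mathbb E[q_k]\le q+k\mu$, iterating (4) along any policy gives

$$\rho_\alpha+h_\alpha(z)\le nq+n^2\mu+\alpha\,\mathbb E[h_\alpha(z_n)],\qquad n\ge1.\tag{8}$$

For the expenditures in (L), let $\Delta=\sum_{k<M}(X_k-g(T_k))$. Then $\delta:=-\mathbb E[\Delta]>0$ and $\mathbb E[\Delta^2]<\infty$. Put $K=M/\delta$ and

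$$A=\sup_z\,\big(h_\alpha(z)-Kq^2\big).$$

We have $0\le A<\infty$, because $h_\alpha$ vanishes at $(0,\bar e)$ and grows linearly in $q$. We must bound $A$ independently of $\alpha$. None of the constants $B,N,p,C$ below depends on $\alpha$.

*Long queues.* The expenditures in (L) are feasible from every state. If $q\ge Mg(\bar e)$, they give $q_M=q+\Delta$. So (8) with $n=M$ yields

$$h_\alpha(z)-Kq^2\le Mq+M^2\mu+A+K\big(\mathbb E[\Delta^2]-2\delta q\big)=A-Mq+M^2\mu+K\,\mathbb E[\Delta^2].$$

This is at most $A-1$ once $q$ exceeds a constant $B\ge Mg(\bar e)$. Such states do not affect the supremum, so

$$A\le\sup_{z:\,q\le B}h_\alpha(z).\tag{9}$$

*Short queues.* By (L), $\mu<g(\bar e)$. So we can choose $c<\min(\bar e,\mathbb E[Y])$ with $s=g(c)>\mu$. Start with $q\le B$ and use (3) for $N$ slots, where $N$ is a fixed integer with

$$N\ge\max\Big(2+\frac{B}{s-\mu},\ \frac{\bar e}{\mathbb E[Y]-c}\Big).$$

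Let $G$ be the event that $X_k\le\mu$ and $Y_k\ge\mathbb E[Y]$ for all $k<N$. By independence, $p=P[G]>0$.

On $G$ we have $E_{k+1}\ge\min(\bar e,E_k+\mathbb E[Y]-c)$ for $k<N$, so $E_N=\bar e$. Also $q_1\le B+\mu$. For $1\le k<N$ we have $E_k\ge\min(\bar e,Y_{k-1})>c$, so $T_k=c$ and $q_{k+1}\le\max(\mu,\,q_k-(s-\mu))$. Hence $q_{N-1}\le\mu<s$, and $z_N=(X_{N-1},\bar e)$ on $G$. By (5) and $h_\alpha\ge0$,

$$\alpha\,\mathbb E[h_\alpha(z_N)1_G]\le\alpha\,\mathbb E[h_\alpha(X_{N-1},\bar e)]=\rho_\alpha.$$

Off $G$ we use $h_\alpha(z_N)\le A+Kq_N^2$. In (8) with $n=N$, the two terms $\rho_\alpha$ cancel, leaving

$$h_\alpha(z)\le C+(1-p)A,\qquad C=NB+N^2\mu+K\,\mathbb E\Big[\Big(B+\sum_{k<N}X_k\Big)^2\Big].$$

With (9) this gives $A\le C+(1-p)A$. Thus $A\le D:=C/p$. ∎
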